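# A short proof of the weighting theorem for multiobjective average reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

We consider a Markov decision process with finitely many states and actions, arbitrary chain structure, a fixed initial distribution and several lower-limit average reward objectives. We give a short, self-contained proof that a policy is efficient if and only if it maximizes a weighted sum of the objectives with strictly positive weights. Equivalently, the policy is optimal for a strictly positively weighted reward and its expected average rewards converge from each initial state of positive probability. This is the main theorem of Durinovic, Lee, Katehakis and Filar, with one correction: their statement omits the convergence condition, and a one-state example shows that the condition is needed. The proof uses one telescoping sum, one mixture of policies and one separating hyperplane. We also recover their descriptions of the efficient deterministic policies and of the efficient payoff vectors.

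## 1. Introduction

This paper gives an elementary proof of the characterization of efficient policies in a finite multiobjective Markov decision process (MDP) with average rewards. The characterization is due to Durinovic, Lee, Katehakis and Filar [5, Theorem 3.5]. It asserts that the efficient policies are those that are optimal for some strictly positive weighting of the rewards.

The proof in [5] rests on two earlier theorems. The first, of Derman [4] and Hordijk and Kallenberg [6, 7], identifies the limiting state-action frequencies of all policies with a projection of the feasible set of the multichain linear program. The second is Isermann's theorem [8] on multiobjective linear programs.

The shortest alternative we know replaces the linear program by the convex hull of the frequencies of deterministic policies. This is Derman's approach, and a recent account is given by Luo and Pappas [10, Lemma 6], whose results on the Pareto front assume the unichain case. It takes as known the existence of average optimal deterministic policies and of Cesàro limits of Markov chains. One separation argument then places all limiting frequencies in the convex hull, and a second is needed to produce positive weights. For the related criterion in which the limit is taken along sample paths, Brázdil et al. [3] use end components and linear programming. Quatmann and Katoen [13] combine weighted sums with mixtures of policies, quoting the single-objective theory.

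Our proof does not first determine what arbitrary policies can achieve. It compares the given policy only with the finitely many deterministic policies, and this already yields the weights. The remaining policies are handled by a single inequality, which we prove in full. No state-action frequencies, linear programs, classification of states, stationary or deviation matrices, reduction to Markov policies or Tauberian theorems are needed.

The results, for finite state and action sets and any initial distribution, are:

1. the characterization of all efficient policies (Theorem 3.3);
2. the description of the efficient payoff vectors (Corollary 3.4);
3. the link with the multiobjective linear program, including the other two main results of [5] (Theorem 3.6).

The proof of the main theorem consists of Lemmas 3.1 and 3.2 and the argument following Theorem 3.3. It does not use the appendices.

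The published statement needs a correction. We prove its necessity half for every policy. Its sufficiency half is false under the definitions of [5], because a weighted average can converge while its components oscillate (Appendix A). Theorem 3.3 shows that sufficiency holds exactly for the policies whose averages converge, and these include all stationary policies. If the weighted payoff is read instead as the weighted sum of the separate payoffs, the published statement holds for every policy, and we prove that version too.

The tools are classical, and our contribution is their arrangement and the correction. Lemma 3.1 is a known result, proved by the vanishing discount idea of Blackwell [2] and Derman [4] together with the usual telescoping verification argument (see Puterman [12]). Discounted values are used in a similar way, as potentials, by Mertens and Neyman [11]. Lemma 3.2 is Kuhn's construction [9]. The existence of positive weights at efficient points of a polytope goes back at least to Arrow, Barankin and Blackwell [1].

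## 2. Definitions and preliminaries

The state space is $E=\{1,\dots,N\}$, and state $i$ has a finite nonempty action set $A(i)$. Action $a$ in state $i$ leads to state $j$ with probability $p(j\mid i,a)$. A *policy* chooses the action $Y_t$ at time $t=1,2,\dots$, possibly at random, given the current state $X_t$ and all earlier states and actions. The set of all policies is $C$. A *deterministic policy* $f$ always chooses the action $f(i)$ in state $i$. These form a finite set $C(D)$.

Fix an initial distribution $\beta$, which may have zero components. For a reward function $r(i,a)$ put

$$
\phi_T(i,\pi)=\frac1T\sum_{t=1}^T\mathbb E_{i,\pi}\,r(X_t,Y_t),\qquad
\phi(\beta,\pi)=\sum_i\beta_i\liminf_{T\to\infty}\phi_T(i,\pi),
$$

where $\mathbb E_{i,\pi}$ is expectation under $\pi$ from $X_1=i$. A policy that maximizes $\phi(\beta,\cdot)$ over $C$ is *$\beta$-optimal*.

Let rewards $r^1,\dots,r^m$ be given, and for $\lambda\in\mathbb R^m$ let $r^\lambda=\sum_k\lambda_kr^k$. A superscript $k$ or $\lambda$ on $\phi$ or $\phi_T$ indicates the reward used, and $\Gamma(\lambda)$ is the MDP with reward $r^\lambda$. A *weight vector* is a $\lambda$ with all $\lambda_k>0$ and $\sum_k\lambda_k=1$. Write

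$$
\Phi(\pi)=\bigl(\phi^1(\beta,\pi),\dots,\phi^m(\beta,\pi)\bigr),\qquad
Q=\operatorname{conv}\{\Phi(f): f\in C(D)\}.
$$

A vector $u$ *dominates* $z$ if $u\ge z$ componentwise and $u\ne z$. A policy $\pi^0$ is *efficient* if no $\Phi(\pi)$, $\pi\in C$, dominates $\Phi(\pi^0)$. As in [5], $E(C)$ is the set of efficient policies and $E_0(C)$ is the set of their payoff vectors.

We call $\pi$ *convergent* if $\lim_T\phi^k_T(i,\pi)$ exists for every $k$ and every $i$ with $\beta_i>0$. Lower limits are superadditive and limits are linear, so

$$
\lambda\cdot\Phi(\pi)\le\phi^\lambda(\beta,\pi)\qquad\text{for all }\pi\in C\text{ and }\lambda\ge0, \tag{2.1}
$$

$$
\lambda\cdot\Phi(\pi)=\phi^\lambda(\beta,\pi)\qquad\text{for convergent }\pi\text{ and all }\lambda\in\mathbb R^m. \tag{2.2}
$$

For $w\in\mathbb R^N$ let $(Bw)(i,a)=w(i)-\sum_jp(j\mid i,a)w(j)$. Under every policy,

$$
\mathbb E_{i,\pi}(Bw)(X_t,Y_t)=\mathbb E_{i,\pi}\,w(X_t)-\mathbb E_{i,\pi}\,w(X_{t+1}). \tag{2.3}
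$$

The maximum norm is written $\|\cdot\|$. Besides the contraction principle and compactness, the main proof uses two textbook facts [14, Theorem 19.1 and Corollary 11.4.2].

**(F1)** The cone of nonnegative combinations of finitely many vectors is closed.

**(F2)** If $K$ and $L$ are disjoint nonempty closed convex subsets of a Euclidean space and $L$ is bounded, then $\sup_{v\in K}\lambda\cdot v<\min_{u\in L}\lambda\cdot u$ for some $\lambda$.

## 3. Main results

We begin with a single reward function.

**Lemma 3.1.** *For every reward $r$ there are $f\in C(D)$ and $g\in\mathbb R^N$ such that*

$$
\limsup_{T\to\infty}\phi_T(i,\pi)\le g(i)=\lim_{T\to\infty}\phi_T(i,f)\qquad\text{for all }i\in E,\ \pi\in C .
$$

**Proof.** For $n\ge1$, the map that sends $w$ to the vector with components

$$
\max_{a\in A(i)}\frac{r(i,a)+n\sum_jp(j\mid i,a)w(j)}{n+1}
$$

is a contraction of the cube $\|w\|\le\|r\|$. Its fixed point $w_n$ satisfies

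$$
r(i,a)\le w_n(i)+n\,(Bw_n)(i,a), \tag{3.1}
$$

with equality when $a=f_n(i)$, for some $f_n\in C(D)$. Restrict $n$ to a subsequence along which $f_n$ is a fixed policy $f$ and $w_n$ tends to a limit $g$.

Dividing (3.1) by $n$ and letting $n\to\infty$ gives $(Bg)(i,a)\ge0$, with equality when $a=f(i)$. By (2.3), $\mathbb E_{i,\pi}\,g(X_t)\le g(i)$ for all $t$, with equality when $\pi=f$.

Now average (3.1) over the first $T$ periods. By (2.3) the last term telescopes:

$$
\phi_T(i,\pi)\le\frac1T\sum_{t=1}^T\mathbb E_{i,\pi}\,w_n(X_t)+\frac nT\bigl(w_n(i)-\mathbb E_{i,\pi}\,w_n(X_{T+1})\bigr),
$$

again with equality when $\pi=f$. The right side is within $\varepsilon=\|w_n-g\|+2n\|r\|/T$ of $\frac1T\sum_{t\le T}\mathbb E_{i,\pi}\,g(X_t)$. Hence $\phi_T(i,\pi)\le g(i)+\varepsilon$ and $|\phi_T(i,f)-g(i)|\le\varepsilon$. Let $T\to\infty$ and then $n\to\infty$. □

A stationary policy, deterministic or randomized, turns the process into an MDP with one action in each state. Lemma 3.1 applied to that MDP shows that the averages of any reward converge. In particular, *every stationary policy is convergent*.

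**Lemma 3.2.** *Every point of $Q$ equals $\Phi(\pi)$ for some $\pi\in C$.*

**Proof.** Let the point be $\sum_fc_f\Phi(f)$, with $c_f\ge0$ and $\sum_fc_f=1$. We imitate drawing $f$ with probability $c_f$ and following it forever.

For a history $h=(i_1,a_1,\dots,i_t,a_t)$, let $W(h)$ be the sum of $c_f$ over those $f$ with $f(i_s)=a_s$ for all $s\le t$. For the empty history $W=1$. After $h$, in state $i$, let $\pi$ choose $a$ with probability $W(h,i,a)/W(h)$, or arbitrarily if $W(h)=0$.

The action probabilities along any history $h$ multiply to $W(h)$. So, from each initial state, the probability of $h$ under $\pi$ is the $c$-average of its probabilities under the policies $f$. Thus $\phi^k_T(i,\pi)=\sum_fc_f\phi^k_T(i,f)$, and we let $T\to\infty$. □

The main theorem now follows from one separation.

**Theorem 3.3.** *For any policy $\pi^0\in C$ the following are equivalent:*

(a) *$\pi^0$ is efficient;*

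(b) *no point of $Q$ dominates $\Phi(\pi^0)$;*

(c) *$\pi^0$ is convergent and is $\beta$-optimal in $\Gamma(\lambda)$ for some weight vector $\lambda$;*

(d) *$\pi^0$ maximizes $\lambda\cdot\Phi(\pi)$ over $C$ for some weight vector $\lambda$.*

**Proof.** (a)⇒(b). This follows from Lemma 3.2.

(b)⇒(c). Let $z=\Phi(\pi^0)$, and let $K$ be the cone generated by the vectors $\Phi(f)-z$, $f\in C(D)$. It misses the simplex $L=\{u\ge0:\sum_ku_k=1\}$. Indeed, if $u=\sum_fc_f(\Phi(f)-z)\in L$ with all $c_f\ge0$, then $c=\sum_fc_f>0$, and $z+u/c$ is a point of $Q$ that dominates $z$.

By (F1) and (F2) there is $\lambda$ with $\sup_{v\in K}\lambda\cdot v<\min_k\lambda_k$. The supremum is $0$ because $K$ is a cone. After scaling, $\lambda$ is therefore a weight vector, and $\lambda\cdot\Phi(f)\le\lambda\cdot z$ for all $f\in C(D)$.

Take $f$ and $g$ from Lemma 3.1 for the reward $r^\lambda$, so that $\beta\cdot g$ is the optimal value of $\Gamma(\lambda)$. By (2.2) and (2.1),

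$$
\beta\cdot g=\lambda\cdot\Phi(f)\le\lambda\cdot z\le\phi^\lambda(\beta,\pi^0)\le\sum_i\beta_i\limsup_T\phi^\lambda_T(i,\pi^0)\le\beta\cdot g. \tag{3.2}
$$

Equality holds throughout, so $\pi^0$ is $\beta$-optimal in $\Gamma(\lambda)$.

For convergence, let $\ell_{ik}=\liminf_T\phi^k_T(i,\pi^0)$. For each $i$ we have $\sum_k\lambda_k\ell_{ik}\le\limsup_T\phi_T^\lambda(i,\pi^0)$, and by (3.2) this is an equality when $\beta_i>0$. For such $i$, the $m$ sequences $\lambda_k\bigl(\phi^k_T(i,\pi^0)-\ell_{ik}\bigr)$ each have lower limit $0$, while their sum has upper limit $0$. Hence each tends to $0$, and $\pi^0$ is convergent.

(c)⇒(d). For every $\pi\in C$, (2.1) and (2.2) give

$$
\lambda\cdot\Phi(\pi)\le\phi^\lambda(\beta,\pi)\le\phi^\lambda(\beta,\pi^0)=\lambda\cdot\Phi(\pi^0).
$$

(d)⇒(a). A vector that dominates $\Phi(\pi^0)$ has a strictly larger inner product with $\lambda$. □

This completes the proof of the main theorem. The rest of the section draws consequences from it.

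**Corollary 3.4.** *$E_0(C)$ is the set of points of $Q$ that are not dominated by any point of $Q$.*

**Proof.** Each such point lies in $E_0(C)$, by Lemma 3.2 and (b)⇒(a). Conversely, let $\pi^0$ be efficient. In view of (b), we need only show that $\Phi(\pi^0)\in Q$. Since $\pi^0$ is convergent, (2.2) and Lemma 3.1 give, for every $\mu\in\mathbb R^m$,

$$
\mu\cdot\Phi(\pi^0)=\phi^\mu(\beta,\pi^0)\le\max_{f\in C(D)}\mu\cdot\Phi(f).
$$

By (F2), $\Phi(\pi^0)\in Q$. □

**Corollary 3.5** ([5, Corollary 3.6]). *A policy that is efficient for one strictly positive initial distribution is efficient for every initial distribution.*

**Proof.** By (c) and Lemma 3.1, the policy's averages converge from every state, and $\lim_T\phi_T^\lambda(i,\pi^0)=g(i)$ for every $i$. So (c) holds for every $\beta$. □

Finally we connect these results with linear programming. Let $x$ and $y$ be row vectors indexed by the pairs $(i,a)$, and put $\bar x_i=\sum_ax_{ia}$ and $\bar y_i=\sum_ay_{ia}$. Regard $B$ as the matrix with entries $\delta_{ij}-p(j\mid i,a)$ in row $(i,a)$ and column $j$. The multiobjective linear program of [5] maximizes $Rx=(r^1\cdot x,\dots,r^m\cdot x)$ over

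$$
F=\{(x,y)\ge0:\ xB=0,\ \ \bar x+yB=\beta\}.
$$

Let $X$ be the set of $x$ that occur in $F$. A point $x\in X$, or $(x,y)\in F$, is *efficient* if no $Rx'$ with $x'\in X$ dominates $Rx$.

For $(x,y)\in F$ put $S_x=\{i:\bar x_i>0\}$ and $S_y=\{i:\bar x_i=0<\bar y_i\}$. Let $C_{xy}(D)$ consist of the $f\in C(D)$ with $x_{if(i)}>0$ for all $i\in S_x$ and $y_{if(i)}>0$ for all $i\in S_y$.

For $f\in C(D)$ let $x(f)=\lim_T\frac1T\sum_{t\le T}q^t$, where $q^t$ is the distribution of $(X_t,Y_t)$ under $f$ and $\beta$. The limit exists by Lemma 3.1, applied to indicator rewards under $f$, and $\Phi(f)=Rx(f)$.

**Theorem 3.6.**

(i) *A policy $\pi$ is efficient if and only if $\Phi(\pi)=Rx$ for some efficient $x\in X$. Every efficient $x\in X$ arises in this way.*

(ii) *A deterministic policy is efficient if and only if it belongs to $C_{xy}(D)$ for some efficient extreme point $(x,y)$ of $F$.*

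(iii) *The efficient extreme points of $X$ can be written as $x(f_1),\dots,x(f_s)$ with $f_1,\dots,f_s\in C(D)$. For any such choice these policies are efficient, and $E_0(C)\subset\operatorname{conv}\{\Phi(f_1),\dots,\Phi(f_s)\}$.*

Parts (ii) and (iii) are Theorems 3.7 and 3.9 of [5]. The proof is in Appendix B.

## Appendix A

The following examples show that convergence cannot be dropped from Theorem 3.3(c), nor replaced by convergence of the state-action frequencies under $\beta$.

**Remark A.1.** Take one state and two actions, with reward vectors $(1,0)$ and $(0,1)$. For $\lambda=(\frac12,\frac12)$ the reward $r^\lambda$ is constant, so every policy is $\beta$-optimal in $\Gamma(\lambda)$.

Let $\pi$ follow the sequence $(a_t)$ that uses the two actions in alternate blocks of lengths $1!,2!,3!,\dots$. The proportion of time spent on either action has lower limit $0$, so $\Phi(\pi)=(0,0)$. Always using the first action gives $(1,0)$, so $\pi$ is not efficient. Thus Lemma 3.1 and the sufficiency half of Theorem 3.5 of [5] do not hold for arbitrary policies.

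**Remark A.2.** Add a second state with one action, which earns $(0,0)$ and leads to the original state. Let $\beta=(\frac12,\frac12)$. From the original state, let $\pi$ follow $(a_t)$. From the new state, let it use the action opposite to $a_t$ at each time $t\ge2$.

Under $\beta$, each of the two original actions has probability $\frac12$ at every time $t\ge2$. So the state-action frequencies converge, and $\pi$ belongs to the class called $C_0$ in [5]. It is also $\beta$-optimal in $\Gamma(\frac12,\frac12)$. Nevertheless $\Phi(\pi)=(0,0)$, because the lower limits are taken separately for each initial state.

## Appendix B

We prove Theorem 3.6. We use two further standard facts: a polytope is the convex hull of its extreme points, which belong to every generating set; and a nonempty polyhedron in the nonnegative orthant has an extreme point.

The next lemma belongs to the theory of Hordijk and Kallenberg [6, 7]. We derive it from (3.1). A pair $(i,a)$ is *visited* by $f$ if $q^t_{ia}>0$ for some $t$.

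**Lemma B.1.** *For each $f\in C(D)$ there is $y$, supported on the pairs visited by $f$, such that $(x(f),y)\in F$. Moreover, $X=\operatorname{conv}\{x(f):f\in C(D)\}$.*

**Proof.** We have $q^tB=\bar q^{\,t}-\bar q^{\,t+1}$. Averaging over $t$ gives $x(f)B=0$. Summing shows that each $\beta-\bar q^{\,t}$ lies in the cone generated by the rows of $B$ indexed by visited pairs. This cone is convex and, by (F1), closed, so it contains $\beta-\bar x(f)$. This proves the first claim. Since $X$ is convex, it contains the convex hull.

Conversely, let $(x,y)\in F$ and let $r$ be any reward. Take $w_n$, $g$ and $f$ from the proof of Lemma 3.1. By (3.1) and $xB=0$, we have $r\cdot x\le\bar x\cdot w_n$. Letting $n\to\infty$ and using $Bg\ge0$,

$$
r\cdot x\le\bar x\cdot g=\beta\cdot g-yBg\le\beta\cdot g=r\cdot x(f).
$$

As $r$ is arbitrary, (F2) places $x$ in the convex hull. □

**Proof of Theorem 3.6.** By Lemma B.1, $Q=\{Rx:x\in X\}$. So (i) follows from Corollary 3.4. In particular, $f\in C(D)$ is efficient if and only if $x(f)$ is. We shall also use the following observation.

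(∗) If an efficient $x$ equals $\varepsilon x'+(1-\varepsilon)x''$ with $x',x''\in X$ and $0<\varepsilon\le1$, then $x'$ is efficient. Otherwise, improving $x'$ would improve $x$.

*Part (iii).* By Lemma B.1, every extreme point of $X$ has the form $x(f)$, and $f$ is efficient when that point is. Each efficient $x$ is a convex combination of extreme points with positive coefficients, and these points are efficient by (∗). Now apply $R$ and use (i).

*Part (ii), necessity.* Let $f$ be efficient. The points of $F$ supported on the pairs $(i,f(i))$ form a face of $F$, which is nonempty by Lemma B.1. This face contains an extreme point $(x,y)$ of $F$, and clearly $f\in C_{xy}(D)$.

If $P$ is the transition matrix of $f$, the constraints read $\bar xP=\bar x$ and $\beta=\bar x+\bar y(I-P)$. Hence

$$
\frac1n\sum_{t=0}^{n-1}\beta P^t=\bar x+\frac1n\,\bar y(I-P^n)\longrightarrow\bar x .
$$

So $x=x(f)$, and $(x,y)$ is efficient.

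*Part (ii), sufficiency.* Let $(x,y)$ be an efficient extreme point of $F$, and let $f\in C_{xy}(D)$. The constraints say that

$$
\bar x_j=\sum_{i,a}p(j\mid i,a)x_{ia},\qquad \bar x_j+\bar y_j=\beta_j+\sum_{i,a}p(j\mid i,a)y_{ia}.
$$

Therefore $S_x\cup S_y$ contains the support of $\beta$, and $f$ can leave neither $S_x$ nor $S_x\cup S_y$. It follows that $x+y$ is positive on every pair visited by $f$. Take $(x',y')\in F$ from Lemma B.1, with $x'=x(f)$.

We show that $x'$ vanishes on $S_y$, by a perturbation argument as in [6]. Let $d$ equal $x'$ on pairs whose state is in $S_y$, and $0$ elsewhere. Since $x'B=0$ and $f$ cannot leave $S_x$, we have $(dB)_j=0$ for $j\in S_y$. For other $j$ we have $(dB)_j\le0$. The rows of $B$ sum to zero, so $dB=0$. As $y$ is positive on the support of $d$, both points $(x,y\pm\varepsilon d)$ lie in $F$ for small $\varepsilon>0$. Extremality forces $d=0$.

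Thus $x'$ is supported within the support of $x$, and $y'$ within that of $x+y$. Also $(x,x+y)\in F$, because $xB=0$. For small $\varepsilon>0$ it follows that

$$
\frac{(x,\,x+y)-\varepsilon(x',y')}{1-\varepsilon}\in F .
$$

By (∗), $x'=x(f)$ is efficient, and hence so is $f$. □

## References

[1] K.J. Arrow, E.W. Barankin and D. Blackwell, Admissible points of convex sets, in: H.W. Kuhn and A.W. Tucker (eds.), Contributions to the Theory of Games II (Princeton University Press, 1953) 87–91.

[2] D. Blackwell, Discrete dynamic programming, Ann. Math. Statist. 33 (1962) 719–726.

[3] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt and A. Kučera, Markov decision processes with multiple long-run average objectives, Logical Methods in Computer Science 10(1:13) (2014) 1–29.

[4] C. Derman, Finite State Markovian Decision Processes (Academic Press, New York, 1970).

[5] S. Durinovic, H.M. Lee, M.N. Katehakis and J.A. Filar, Multiobjective Markov decision process with average reward criterion, Large Scale Systems 10 (1986) 215–226.

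[6] A. Hordijk and L.C.M. Kallenberg, Linear programming and Markov decision chains, Management Sci. 25 (1979) 352–362.

[7] A. Hordijk and L.C.M. Kallenberg, Constrained undiscounted stochastic dynamic programming, Math. Oper. Res. 9 (1984) 276–289.

[8] H. Isermann, Proper efficiency and the linear vector maximum problem, Oper. Res. 22 (1974) 189–191.

[9] H.W. Kuhn, Extensive games and the problem of information, in: H.W. Kuhn and A.W. Tucker (eds.), Contributions to the Theory of Games II (Princeton University Press, 1953) 193–216.

[10] J. Luo and N. Pappas, Computing the exact Pareto front in average-cost multi-objective Markov decision processes, arXiv:2604.02196 (2026).

[11] J.-F. Mertens and A. Neyman, Stochastic games, Internat. J. Game Theory 10 (1981) 53–66.

[12] M.L. Puterman, Markov Decision Processes: Discrete Stochastic Dynamic Programming (Wiley, New York, 1994).

[13] T. Quatmann and J.-P. Katoen, Multi-objective optimization of long-run average and total rewards, arXiv:2010.13566 (2020).

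[14] R.T. Rockafellar, Convex Analysis (Princeton University Press, 1970).
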